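# Shortest Sequences of Splits and Mergings between Multivariate Regression Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Markov equivalent multivariate regression chain graphs can be transformed into each other by the feasible splits and mergings of Sonntag and Peña (2012). We ask how many operations this takes. We give an exact formula, and a polynomial time algorithm that attains it, whenever one of the two graphs has the minimal set of bidirected edges of its class. For two directed acyclic graphs, the answer is twice the size of a spanning forest of the reversed edges. For arbitrary pairs the problem is NP-complete and has no approximation scheme unless P = NP, but the same algorithm comes within a factor of two. Finally, we show that the largest possible distance between two graphs with $n$ nodes is $(4+o(1))n$.

**Keywords:** Multivariate Regression Chain Graph, Markov Equivalence, Feasible Split, Feasible Merging, Flip Distance

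## 1 Introduction

This paper concerns the Markov equivalence classes of multivariate regression chain graphs (CGs), a family of models due to Cox and Wermuth (1993). Sonntag and Peña (2012) defined two operations that move within such a class, the feasible split and the feasible merging. They showed that repeated splitting leads to a unique minimal set of bidirected edges, and that the two operations together connect the class.

Similar results exist for other graphs. Chickering (1995) transforms a directed acyclic graph (DAG) into an equivalent one with exactly one covered edge reversal per edge on which they differ, which can mean $n(n-1)/2$ steps on $n$ nodes. Zhang and Spirtes (2005) connect equivalent directed maximal ancestral graphs by changing one edge mark at a time. Under the LWF interpretation of CGs, every class has a largest member (Frydenberg, 1990). It can be reached by mergings (Studený et al., 2009), so passing through it gives a sequence of linear length. This argument is not available for multivariate regression CGs, since neither splitting nor merging ends in a unique graph. To our knowledge, the length of a shortest sequence has not been studied for them.

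We answer this question in three parts.

1. We give an algorithm that finds a shortest sequence, together with a formula for its length, when the target keeps every arrow that the start graph uses in an unshielded collider. This covers all targets with the minimal set of bidirected edges, such as DAGs and the output of Sonntag and Peña's learning algorithm.
2. Without this condition the problem is NP-complete, even in classes that contain a DAG. The algorithm still comes within a factor of two.
3. At most $2(n-1)$, $3(n-1)$ or $4(n-1)$ operations are needed when both, one or neither of the graphs has the minimal set of bidirected edges. All three constants are optimal.

Section 2 fixes the notation and Section 3 proves a lower bound. Section 4 gives the algorithm and its guarantees. Section 5 treats the worst case and the hardness. Sections 6 and 7 conclude.

## 2 Preliminaries

All graphs are over a set $V$ of $n$ nodes. Two nodes are joined by at most one edge, which is an arrow $A\to B$ or a bidirected edge $A\leftrightarrow B$. We write $A\circ\!\!\to B$ when either of these is present. Adjacent nodes are also called neighbours, and a set is complete if its nodes are pairwise adjacent. The subgraph of $G$ induced by $X$ is $G[X]$.

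The sets $pa_G(X)$, $ch_G(X)$ and $sp_G(X)$ consist of the nodes $A\notin X$ with $A\to B$, $A\leftarrow B$ and $A\leftrightarrow B$ respectively for some $B\in X$. A path $A_1\circ\!\!\to\dots\circ\!\!\to A_k$ is descending. The set $de_G(X)$ consists of the nodes outside $X$ that are reached from $X$ by a descending path.

A CG is a graph in which no descending cycle contains an arrow. Its components are the connected components of its bidirected part, and $c(G)$ is their number. An *ordering* of a CG is a linear order of its components in which all arrows point forward. The words earlier and later refer to such an ordering. For adjacent nodes, $A\circ\!\!\to B$ holds iff $A$ is not later than $B$.

The *family* of a component $C$ is $fa_G(C)=C\cup pa_G(C)$. Distinct components have distinct families, because $C$ consists of the latest nodes of its family. The *boundary* of a node is $b_G(A)=\{A\}\cup pa_G(A)\cup sp_G(A)$.

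An unshielded collider over $B$ is a configuration $A\circ\!\!\to B\leftarrow\!\!\circ C$ with $A$ and $C$ distinct and non-adjacent. Two CGs are Markov equivalent iff they have the same adjacencies and unshielded colliders (Wermuth and Sadeghi, 2012, Theorem 1). Throughout, $G$ and $H$ are Markov equivalent, and a *member* is a CG in their class.

**Definition 1. Feasible Split.** Let a component of $G$ be partitioned into non-empty sets $U$ and $L$, with $G[U]$ connected, and let $K=sp_G(U)$. *Splitting off* $U$ turns all edges between $U$ and $L$ into arrows towards $L$. It is feasible iff

1. $K$ is complete, and
2. every node of $K$ is adjacent to every node of $U\cup pa_G(U)$.

**Definition 2. Feasible Merging.** Let $U$ and $L$ be components of $G$ with $K=ch_G(U)\cap L\neq\emptyset$. *Merging* $U$ with $L$ makes all arrows from $U$ to $L$ bidirected. It is feasible iff conditions 1 and 2 above hold and

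3. $de_G(U)\cap pa_G(L)=\emptyset$.

These are the definitions of Sonntag and Peña (2012) in condensed form. The edge types in condition 2 are forced by the ordering, and under condition 2 each set that they require to be complete equals $K$.

We use two of their results. First, a feasible operation turns a member into a member (their Lemmas 1 and 2). Second, call a member *minimal* if each of its bidirected edges is bidirected in all members. Then a member with no feasible split is minimal (their Theorems 1 and 2).

A *sequence* is a sequence of feasible operations. Let $d(G,H)$ be the least length of a sequence from $G$ to $H$, and let $m(G,H)$ be the least number of mergings in such a sequence.

## 3 Lower bound

In this section we describe what a single operation can change, and deduce a lower bound on $m(G,H)$.

**Lemma 1.** *Feasible splits and feasible mergings are each other's inverses. Merging $U$ with $L$ in $G$ removes $fa_G(U)$ from the set of families and leaves this set otherwise unchanged.*

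*Proof.* The inverse of a feasible merging satisfies conditions 1 and 2, so it is a feasible split. Conversely, consider a feasible split. Every node of $L$ is connected to $K$ within $L$, and $K$ is complete, so $U$ and $L$ are components afterwards. A violation of condition 3 would give a descending path from the old component to one of its own parents, which is impossible. For the last claim, condition 2 gives $fa_G(U)\subseteq pa_G(L)$, so the merged component has family $fa_G(L)$. □

In particular $d$ is symmetric. Since each operation changes the number of components by one,

$$d(G,H)=c(H)-c(G)+2\,m(G,H).\tag{1}$$

Call an ordered pair $(A,B)$ of adjacent nodes *free* if $A$ is not an end of any unshielded collider over $B$. This depends only on the class. An arrow $A\to B$ is *free* if $(A,B)$ is free, and is a *collider arrow* otherwise. The following hold in every member $F$.

- **(P1)** If $B\to A$ is in $F$, then $(A,B)$ is free.
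- **(P2)** If $A\circ\!\!\to B$ is in $F$, then $(A,B)$ is free iff $A$ is adjacent to all other nodes of $b_F(B)$.
- **(P3)** If $A\leftrightarrow B$ is in $F$, then $(A,B)$ is free iff $b_F(B)\subseteq b_F(A)$.

The first two follow from the definition. The third follows from the second, because no node of $b_F(B)$ is later than $A$.

Two nodes are *twins* in $F$ if they have the same boundary. Distinct twins are joined by a bidirected edge. Such an edge is the halfway point of an edge reversal in the sense of Chickering (1995) and Zhang and Spirtes (2005).

**Lemma 2.** *Consider a feasible merging of $U$ with $L$. If no arrow from $U$ to $L$ is free, the twin classes do not change. Otherwise all free arrows from $U$ to $L$ run between the same two twin classes, and the only change is that these two classes are united.*

*Proof.* Let $G$ and $G'$ be the CGs before and after. The merging adds $K$ to the boundary of each node of $U$, which contained no node of $K$ before. It changes no other boundary. Hence the twin relation can change only for pairs $A\in U$, $B\in K$. For such a pair,
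$$b_{G'}(A)\subseteq fa_G(U)\cup K\subseteq b_{G'}(B).$$
By (P3), $A$ and $B$ are twins in $G'$ iff $(A,B)$ is free. Their common boundary is then $fa_G(U)\cup K$, which does not depend on the pair. □

**Definition 3. Difference Graph.** The undirected graph $D(G,H)$ has the twin classes of $G$ as vertices. Two classes are joined if $G$ has a free arrow between them that is not an arrow of $H$. We write $r(G,H)$ for the number of edges in a spanning forest of $D(G,H)$.

**Lemma 3.** $m(G,H)\ge r(G,H)$.

*Proof.* Follow a sequence from $G$ to $H$, and keep track of the equivalence relation generated by all twin relations seen so far. By Lemmas 1 and 2, a split leaves this relation unchanged and a merging lowers its number of classes by at most one.

A free arrow of $G$ that is not in $H$ is first altered by a merging, which makes its ends twins. So at the end, each connected component of $D(G,H)$ lies within one class. The number of classes has therefore dropped by at least $r(G,H)$. □

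## 4 Transformation algorithm

In this section we present the algorithm and prove it correct. We then show when it is optimal, and bound its error otherwise.

Like the procedures of Chickering (2002) for DAGs and Peña (2011) for LWF CGs, the algorithm takes a terminal component $T$ of the target, makes the current graph agree with the target at $T$, and sets $T$ aside. Its guarantees come from the order of priority among lines 6, 10 and 11.

```
Given Markov equivalent CGs G and H, the algorithm
returns a sequence from G to H.

 1  Set F = G and W = V
 2  While W ≠ ∅
 3    Let T ⊆ W be a component of H with ch_H(T) ∩ W = ∅
 4    While T ⊆ W
 5      Take an ordering of F. Let U be the first component
        that meets T, and let Z = ch_F(U ∩ T) ∩ W.
        If Z ≠ ∅, let L be the first component that meets Z
 6      If F has a free arrow from U ∩ T to Z then
 7        Let X be the set of nodes of L that receive
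          a free arrow from U ∩ T
 8        If X ≠ L then split off X from L
 9        Merge U with X
10      Else if U ⊄ T then split off from U
          a connected component R of F[U \ T]
11      Else if Z ≠ ∅ then merge U with L
12      Else set W = W \ T
13  Return the operations performed on F
```
*Algorithm 1: Transformation algorithm*

We will show that the following invariant is maintained.

> **(I)** $F$ is a member, $F$ and $H$ agree on all edges with an end outside $W$, and every edge between $W$ and $V\setminus W$ is an arrow leaving $W$.

Under (I), a component of $F$ or $H$ that meets $W$ lies in $W$ together with its family. In $H$, every edge between a node $A\in T$ and another node of $W$ has an arrowhead at $A$. This has two consequences.

- **(T1)** If $A\in T$, $B\in W$ and $A\to B$ is in $F$, then $B$ is adjacent to all other neighbours of $A$ in $W$. Otherwise $H$ would have an unshielded collider over $A$ that $F$ lacks.
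- **(T2)** If $A\in T$ and $B\in W\setminus T$ are adjacent, then $B\to A$ is in $H$. Hence $(A,B)$ is free by (P1).

In Lemmas 4 and 5 we assume that (I) holds at line 5.

**Lemma 4.**

*(a) Let $R$ be a connected component of $F[U\setminus T]$. Then $sp_F(R)$ is a complete subset of $U\cap T$, and each of its nodes is adjacent to all of $R\cup pa_F(R)$.*

*(b) $Z$ is complete, and each node of $Z$ is a child of each node of $fa_F(U)$.*

*Proof.* (a) Let $A\in sp_F(R)$. Then $A\in U\cap T$ by the choice of $R$. If $A$ is adjacent to $B\in R$, then $b_F(B)\subseteq b_F(A)$ by (T2) and (P3). In particular, $A$ is adjacent to the neighbours of $B$ in $R$. Since $R$ is connected, the inclusion holds for every $B\in R$. Thus $R\cup pa_F(R)\cup sp_F(R)\subseteq b_F(A)$, which proves the claim.

(b) By (a), a path in $U$ between two nodes of $U\cap T$ can be shortened so that it avoids $U\setminus T$. So $F[U\cap T]$ is connected. Also by (a), every node of $fa_F(U)$ outside $U\cap T$ has a neighbour in $U\cap T$.

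Let $B\in Z$ be a child of $A\in U\cap T$. By (T1), $B$ is adjacent to every neighbour of $A$ in $fa_F(U)$. It is later than these nodes, so it is their child. Repeating this argument along $U\cap T$ shows that $B$ is a child of all of $fa_F(U)$. Finally, any two nodes of $Z$ are children of a common node of $U\cap T$, so they are adjacent by (T1). □

**Lemma 5.** *Suppose that the test in line 6 succeeds, and let $K=Z\cap L$. Then $\emptyset\ne X\subseteq K$, and $b_F(B)=fa_F(U)\cup K$ for all $B\in X$. Moreover, no pair $(B,B')$ with $B\in X$ and $B'\in K\setminus X$ is free.*

*Proof.* We have $X\subseteq K$ because $L\subseteq W$. Let $A\to B$ be a free arrow from $U\cap T$ to $Z$. If $B\in L$, then $X\neq\emptyset$. Otherwise take any $B'\in K$. By Lemma 4, $A\to B'\to B$ is in $F$.

*Case 1:* $B'\notin T$. Then $(A,B')$ is free by (T2).

*Case 2:* $B'\in T$. By (T1), $B$ is adjacent to all of $b_F(B')$, so $b_F(B')\subseteq b_F(B)$. Since $(A,B)$ is free, so is $(A,B')$ by (P2).

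In both cases $B'\in X$, so $X\ne\emptyset$.

Now let $B\in X$, and let $A\to B$ be free with $A\in U\cap T$. By (P2), each node of $b_F(B)$ either lies in $b_F(A)\subseteq fa_F(U)$ or is a child of $A$. In the latter case it lies in $Z$ and is not later than $L$, so it lies in $K$. The reverse inclusion follows from Lemma 4(b).

Finally, let $B'\in K$ and suppose that $(B,B')$ is free. Then $b_F(B')\subseteq b_F(B)$ by (P3). Hence $(A,B')$ is free by (P2), and $B'\in X$. □

**Lemma 6.** *Every operation of Algorithm 1 is feasible, and (I) always holds.*

*Proof.* Initially (I) holds. Assume that it holds at line 5, and let $K=Z\cap L$ when $Z\neq\emptyset$.

*Line 8.* The set $X$ is complete, hence connected. By Lemma 5, $sp_F(X)=K\setminus X$ and $pa_F(X)=fa_F(U)$. Conditions 1 and 2 follow from Lemma 4(b).

*Line 9.* Now $X$ is a component with parent set $fa_F(U)$, which is disjoint from $de_F(U)$. This is condition 3. Conditions 1 and 2 again follow from Lemma 4(b).

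*Line 10.* Feasibility is Lemma 4(a).

*Line 11.* Here $U\subseteq T$, so $ch_F(U)\cap L=K$, and Lemma 4(b) gives conditions 1 and 2. Assume to the contrary that a descending path runs from $U$ to a parent of $L$ outside $U$. By (I) the path stays in $W$. Its first node outside $U$ then lies in $Z$ and is earlier than $L$, which contradicts the choice of $L$.

These operations change only edges within $W$, so they preserve (I).

*Line 12.* Here $U\subseteq T$ and $Z=\emptyset$. A neighbour of $U$ in $T\setminus U$ would be later than $U$, and so would lie in $Z$. Since $T$ is connected, $U=T$. Thus in both $F$ and $H$, the edges within $T$ are bidirected and the edges between $W\setminus T$ and $T$ are arrows into $T$. So (I) holds for $W\setminus T$. □

**Lemma 7.** *Line 9 lowers $r(F,H)$ by one. Lines 8, 10 and 11 leave it unchanged.*

*Proof.* The arrows created in line 8 are not free, by Lemma 5. The arrows removed in line 11 are not free, because the test in line 6 failed. By Lemmas 1 and 2, neither line changes $D(F,H)$.

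Line 9 removes a free arrow from $T$ to a node of $W$, and no such arrow is in $H$. By Lemma 2, its effect on $D(F,H)$ is to contract one edge. This lowers $r(F,H)$ by one.

The arrows created in line 10 are in $H$ by (T2). By Lemmas 1 and 2, either the twin classes are unchanged, or one class is cut into a part within $R$ and a part $Y\subseteq U\cap T$. In the first case $D(F,H)$ is unchanged. In the second case, consider the arrows at $Y$.

- An arrow leaving $Y$ either leaves $W$ and is in $H$, or is not free because the test in line 6 failed.
- An arrow entering $Y$ starts in $R$ or in a component earlier than $U$. So it starts in $W\setminus T$, and it is in $H$ by (T2).

Hence $D(F,H)$ only gains the isolated vertex $Y$. □

**Theorem 1.** *Algorithm 1 returns a sequence from $G$ to $H$ in polynomial time. It executes line 9 exactly $r(G,H)$ times.*

*Proof.* By Lemma 7, lines 8 and 9 are each executed at most $r(G,H)\le n-1$ times.

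For a fixed $T$, consider the number of components of $F$ that meet $T$. It starts at no more than $|T|$. It can be raised only by line 8, and by at most one. It is lowered by line 11, because there $Z\subseteq T$ by (T2). So line 11 is executed at most $2n$ times in total.

The number of splits exceeds the number of mergings by less than $n$, and line 12 is executed at most $n$ times. The algorithm therefore stops after $O(n)$ iterations, each of which takes polynomial time. At that point $W=\emptyset$, so $F=H$ by (I). The last claim follows from Lemma 7 and $r(H,H)=0$. □

**Theorem 2.** *If every collider arrow of $G$ is an arrow of $H$, then Algorithm 1 returns a shortest sequence, and*
$$d(G,H)=c(H)-c(G)+2\,r(G,H).$$

*Proof.* Suppose that at line 5 every collider arrow of $F$ is in $H$, as is the case initially. No arrow from $U\cap T$ to $Z$ is in $H$, so all these arrows are free. Hence no merging occurs in line 11. If the test in line 6 succeeds, then $X=Z\cap L$. By Lemma 5, $sp_F(X)=\emptyset$, so $X=L$ and no split occurs in line 8.

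Line 9 only removes arrows, and line 10 only adds arrows of $H$. So the supposition holds throughout, and all mergings occur in line 9. The result follows from Theorem 1, Lemma 3 and (1). □

**Corollary 1.** *The conclusion of Theorem 2 holds whenever $H$ is minimal, and for all pairs in a class without unshielded colliders. If $G$ and $H$ are DAGs, then $d(G,H)$ is twice the size of a spanning forest of the edges that they orient differently.*

*Proof.* A collider arrow $A\to B$ of $G$ keeps its arrowhead at $B$ in $H$. If $H$ is minimal, the edge cannot be bidirected in $H$, so it is the arrow $A\to B$. A class without unshielded colliders has no collider arrows. For DAGs, $c(G)=c(H)=n$, the twin classes are singletons, and the reversed arrows are free by (P1). □

We now turn to arbitrary pairs. For these we need to recognise families that every sequence must visit. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ that are adjacent to all of $S$. For a member $F$, let
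$$N_F(S)=\{A\in N(S): A\circ\!\!\to B \text{ is in } F \text{ for some } B\in S\}.$$

**Lemma 8.** *Let $S$ be a family of some member, and let $F$ be any member.*

*(a) $S$ is a family of $F$ iff $N_F(S)=\emptyset$.*

*(b) $N_F(S)$ is complete, and no unshielded collider over a node of $N_F(S)$ has both ends in $N(S)$.*

*Proof.* Let $S=fa_{F_0}(C_0)$, where $F_0$ is a member.

(a) If $S=fa_F(C)$, then every node of $N(S)$ is a child of $C$, and so is later than all of $S$. Hence $N_F(S)=\emptyset$.

For the converse, we first observe that whether a set $Y$ is a family of $F[Y]$ does not depend on the member $F$. Indeed, these induced subgraphs are Markov equivalent, so they are connected by sequences (Theorem 1). By Lemma 1, the family that an operation adds or removes is never the whole node set.

So $S$ is the family of a component $C$ of $F[S]$. Suppose that $S$ is not a family of $F$. Then $F$ has an edge $A\circ\!\!\to B$ with $A\notin S$ and $B\in C$. Put $Y=S\cup\{A\}$. The component of $F[Y]$ that contains $C$ is $C$ or $C\cup\{A\}$, and its family is $Y$.

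By the observation, $Y$ is also the family of a component $C_1$ of $F_0[Y]$. In that graph $C_0$ is a component with family $S$. Hence $C_1\neq C_0$, and $C_0$ consists of parents of $C_1$. Thus $C_1$ is later than all of $S$, which forces $C_1=\{A\}$. It follows that $A\in N(S)$, and so $A\in N_F(S)$.

(b) Let $B$ be a latest node of $S$ in $F$. Then $N_F(S)$ consists of the nodes of $N(S)$ that are not later than $B$. Two non-adjacent such nodes would form an unshielded collider over $B$. This is impossible, since both are children of $B$ in $F_0$.

If a collider over a node of $N_F(S)$ has both ends in $N(S)$, then these ends are not later than $B$. So they lie in $N_F(S)$ and are adjacent. □

**Lemma 9.** *Let $S$ be a family of some member. Suppose that there is a sequence from $F$ to $F'$ in which no CG, including the first and last, has $S$ as a family. Then $N(S)$ contains a path $A_0,\dots,A_k$, with $k\ge0$, such that $A_0$ is its only node in $N_F(S)$, $A_k\in N_{F'}(S)$, and the path has no collider in any member.*

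*Proof.* Let $F_0,F_1,\dots$ be the CGs of the sequence. By Lemma 8, the sets $N_{F_i}(S)$ are non-empty and complete. An operation only adds arrowheads or only removes them, so of two consecutive sets one contains the other. Hence their union is connected.

Take a shortest path in this union from $N_F(S)$ to $N_{F'}(S)$. It has no chords, so any collider on it would be unshielded and hence present in all members. Lemma 8(b) excludes this. □

**Theorem 3.** *Algorithm 1 performs at most $m(G,H)+r(G,H)$ mergings. Consequently, a sequence of length at most $2\,d(G,H)$ can be found in polynomial time for every pair $G,H$.*

*Proof.* Each merging removes a family $fa_F(U)$, which meets the current $T$. Each split in line 10 creates a family $R\cup pa_F(R)\subseteq W\setminus T$. Therefore a family that has once been removed is never afterwards created in line 10.

At most $r(G,H)$ mergings remove a family whose most recent creation was in line 8, because that line is executed at most $r(G,H)$ times. Each remaining merging is the first removal of a set $S$ that is a family of $G$ or was first created in line 10. We show that every sequence from $G$ to $H$ removes each such $S$. A merging removes only one family, so this bounds the remaining mergings by $m(G,H)$.

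When the algorithm removes $S$, we have $\emptyset\neq Z\subseteq N(S)$ by Lemma 4(b). In $H$, the edges from $Z$ to $U\cap T\subseteq S$ have arrowheads at $U\cap T$. So $N_H(S)\neq\emptyset$, and $S$ is not a family of $H$. It thus suffices to show that every sequence from $G$ to $H$ has $S$ as a family at some point. This is clear if $S$ is a family of $G$.

Otherwise, let $F,W,T,U,R,Z$ refer to the moment just before line 10 first creates $S=R\cup pa_F(R)$. Assume to the contrary that some sequence from $G$ to $H$ avoids $S$. Retracing the algorithm from $F$ to $G$ and then following that sequence gives a sequence from $F$ to $H$ that avoids $S$. Take the path $A_0,\dots,A_k$ of Lemma 9.

The node $A_0$ is adjacent to $R$, lies outside $S$, and is not later than $R$ in $F$. So $A_0\in sp_F(R)\subseteq U\cap T$. In $H$, no descending path enters $W\setminus T$ from outside. Since $S\subseteq W\setminus T$, this gives $A_k\in W\setminus T$, and so $k\geq1$.

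If $A_0\circ\!\!\to A_1$ were in $H$, the absence of colliders would make the whole path descending in $H$, which is impossible. So $A_1\to A_0$ is in $H$. Hence $A_1\in W$, and $(A_0,A_1)$ is free by (P1).

Since $A_1\in N(S)\setminus N_F(S)$, it is a child of $R$ in $F$ and is later than $U$. Thus $A_0\to A_1$ is a free arrow of $F$ from $U\cap T$ to $Z$. The test in line 6 would have succeeded, which is a contradiction. This proves the first claim.

For the second claim we may assume $c(G)\le c(H)$, since otherwise we can exchange $G$ and $H$ and reverse the output. By Lemma 3 and (1), the length of the output is at most $c(H)-c(G)+4\,m(G,H)\le 2\,d(G,H)$. □

## 5 Diameter and hardness

In this section we first find how large the distance can be. We then show that Theorem 2 has no efficient extension to all pairs unless P = NP.

**Theorem 4.** *The distance $d(G,H)$ is at most $2(n-1)$ if both CGs are minimal, at most $3(n-1)$ if one is minimal, and at most $4(n-1)$ in general. For every $n$, the first bound is attained and the other two are attained up to $O(\sqrt n)$.*

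*Proof.* Two minimal members have the same components, so by Corollary 1 their distance is $2\,r(G,H)\le2(n-1)$. Equality holds for two complete DAGs with opposite orders. Every member becomes minimal after at most $n-1$ splits, which gives the other two upper bounds.

For the lower bounds, take a $k\times k$ array of nodes $A_{ij}$ and further nodes $P_i,Q_i$ for $1\le i\le k$. Make each column complete. Join $P_i$ to all nodes in rows $1,\dots,i$, and join $Q_i$ to all nodes in rows $i,\dots,k$. The edge types are fixed by the following orderings.

- In $G$, row $i$ and $P_i$ form a component. These components come in increasing order of $i$, followed by the singletons $\{Q_i\}$.
- In $H$, row $i$ and $Q_i$ form a component. These components come in decreasing order of $i$, followed by the singletons $\{P_i\}$.

In both CGs the boundary of each $A_{ij}$ is complete, and the nodes $P_i,Q_i$ have no children. So $G$ and $H$ have the same unshielded colliders.

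Let $S=\{A_{1j},\dots,A_{ij}\}$. Splitting off $\{A_{ij}\}$ in $G$ is feasible and makes $S$ a family. We have $N_G(S)=\{P_i\}$ and $P_i\notin N_H(S)$. Moreover, $P_i$ has no neighbour in $N(S)$, since its neighbours outside $S$ lie in other columns. By Lemma 9, every sequence from $G$ to $H$ has $S$ as a family at some point. By symmetry, so it has $\{A_{ij},\dots,A_{kj}\}$.

This gives $k(2k-1)$ distinct sets. None is a family of $G$ or $H$, because each family of these CGs contains some $P_i$ or $Q_i$. So each set must be both created and removed, and $d(G,H)\ge 4k^2-2k$ by Lemma 1.

Choose the largest $k$ with $k^2+2k\le n$, and add isolated nodes. Then $d(G,H)\ge4n-O(\sqrt n)$. If $H'$ is a minimal member within $n-1$ splits of $H$, the triangle inequality gives $d(G,H')\ge3n-O(\sqrt n)$. □

The hardness comes from condition 3 in Definition 2. A distant bidirected edge can block many mergings at once, so it may pay to split that edge temporarily. We use this to encode vertex cover. Distances of the form "a fixed amount plus twice a vertex cover number" also arise for other flip operations; see Marc (2026) for braid moves.

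Let $\Gamma$ be an undirected graph on $\{1,\dots,p\}$ with edge set $E$ and no isolated vertices. Let $\tau$ be the size of a smallest vertex cover of $\Gamma$. We build two CGs $G_\Gamma$ and $H_\Gamma$ as follows.

- For each vertex $i$, both contain a component $X_i\leftrightarrow Y_i$.
- For each edge $e=\{i,j\}$ with $i<j$, both contain a complete set $\{P_e,A_e,B_e,Q_e\}$ and the three arrows of the path
$$P_e\to Y_i\leftrightarrow X_i\to Y_j\leftrightarrow X_j\to Q_e.$$
- In $G_\Gamma$, this complete set consists of the component $\{P_e,A_e\}$ followed by the component $\{B_e,Q_e\}$. In $H_\Gamma$, it consists of $\{P_e,B_e\}$ followed by $\{A_e,Q_e\}$.

Both are CGs: put the components of the $P_e$ first, then the $\{X_i,Y_i\}$ in increasing order, and then the components of the $Q_e$. In both, all edges at $Y_i$ and $Q_e$ have arrowheads at these nodes, and there is no unshielded collider over any other node. So they are Markov equivalent. Their class contains a DAG, obtained from $G_\Gamma$ by splitting off all $\{X_i\}$, $\{P_e\}$ and $\{B_e\}$.

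**Lemma 10.** *$d(G_\Gamma,H_\Gamma)=2|E|+2\tau$. Moreover, from a sequence of length $\ell$ one can compute in polynomial time a vertex cover of size at most $\ell/2-|E|$.*

*Proof.* Let $J$ be a vertex cover. First split off $\{X_i\}$ for each $i\in J$, which is feasible because $X_i$ has no parents.

Next, for each $e=\{i,j\}$ with $i<j$ in turn, merge $\{P_e,A_e\}$ with $\{B_e,Q_e\}$ and then split off $\{P_e,B_e\}$. Conditions 1 and 2 hold for both operations, because the four nodes are pairwise adjacent and $P_e,A_e,B_e$ have no parents outside these four. Condition 3 could fail only through a descending path to $X_j$. Such a path must use both $Y_i\leftrightarrow X_i$ and $Y_j\leftrightarrow X_j$, and one of these edges has been split.

Finally, undo the first splits. This is feasible, because they are also feasible splits of $H_\Gamma$. The total length is $2|E|+2|J|$.

Conversely, take a sequence of length $\ell$. It has $\ell/2$ splits, since $c(G_\Gamma)=c(H_\Gamma)$. Let $J$ be the set of $i$ for which $\{X_i\}$ is a family at some point.

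Every edge at $X_i$ belongs to an unshielded collider over its other end, so $X_i$ never has a parent. The neighbours of $X_i$ are pairwise non-adjacent and there is no unshielded collider over $X_i$, so $X_i$ never has two spouses. Hence the first split that alters $X_i\leftrightarrow Y_i$ makes $\{X_i\}$ a family. It follows that for $i\notin J$ the edges at $X_i$ never change.

Now let $e=\{i,j\}$, $i<j$, have no end in $J$. The edge between $P_e$ and $Y_i$ belongs to an unshielded collider over $Y_i$. So every CG of the sequence contains
$$P_e\circ\!\!\to Y_i\leftrightarrow X_i\to Y_j\leftrightarrow X_j\to Q_e,$$
and therefore contains $P_e\to Q_e$. Also, $P_e\to Y_i$ holds whenever $P_e$ receives an arrowhead from $A_e$ or $B_e$, because there is no unshielded collider over $P_e$.

*Case 1:* At some point $P_e$ receives an arrowhead from neither $A_e$ nor $B_e$. The first such CG results from a split, so it still contains $P_e\to Y_i$. Then $\{P_e\}$ is a family.

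*Case 2:* This never happens. The arrow $A_e\to B_e$ is reversed by the sequence, so at some point it is bidirected. At that point neither $A_e$ nor $B_e$ is later than $P_e$, while $Q_e$ and $Y_i$ are later. Then $\{P_e,A_e,B_e\}$ is a family.

So the sequence visits the following distinct families, none of which is a family of $G_\Gamma$:

- $\{P_e,B_e\}$ for every $e\in E$, since it is a family of $H_\Gamma$;
- $\{X_i\}$ for every $i\in J$;
- $\{P_e\}$ or $\{P_e,A_e,B_e\}$ for every edge $e$ with no end in $J$.

By Lemma 1, each of them needs its own split. Adding to $J$ one end of each uncovered edge therefore gives a vertex cover of size at most $\ell/2-|E|$. □

**Theorem 5.** *Given Markov equivalent CGs $G,H$ and an integer $\ell$, it is NP-complete to decide whether $d(G,H)\le\ell$. Unless P = NP, there is no polynomial time approximation scheme for finding a shortest sequence. Both claims hold even if the class contains a DAG, every node has at most four neighbours, and every component of $G$ and $H$ has two nodes.*

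*Proof.* The problem is in NP by Theorem 4. On graphs of maximum degree three, vertex cover is NP-complete (Garey et al., 1976) and has no polynomial time approximation scheme unless P = NP (Alimonti and Kann, 2000). For such $\Gamma$, the CGs $G_\Gamma$ and $H_\Gamma$ meet the stated restrictions, so Lemma 10 gives NP-hardness. Since $|E|\le3\tau$, the lemma also turns a sequence within a factor $1+\varepsilon$ of the shortest into a vertex cover of size at most $(1+4\varepsilon)\tau$. □

## 6 Conclusion

We have studied how many feasible splits and mergings separate two Markov equivalent multivariate regression CGs. Fewer than $4n$ always suffice. Between DAGs, allowing bidirected edges in the intermediate graphs changes the cost from the number of reversed edges, which can be quadratic, to twice the size of a spanning forest of them.

The minimal set of bidirected edges found by Sonntag and Peña also has an algorithmic role. If either CG has this set, the distance is given by a formula and a shortest sequence is found in polynomial time. If neither has it, the problem is NP-complete, but can be approximated within a factor of two.

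## 7 Further Work

Three questions remain open. The first is the best approximation factor, which by Theorems 3 and 5 is at most two and, unless P = NP, greater than one. The second is the exact order of the gap between $4n$ and the largest distance, for which we have only shown the bound $O(\sqrt n)$. The third is whether the distance is fixed-parameter tractable in the number of collider arrows of $G$ that $H$ lacks. Theorem 2 is the case where this number is zero.
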